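# On Financing at Target When Borrowing Costs More Than Saving

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Long and Sim (2015) showed that a firm minimizing the Consumption Shortfall Risk (CSR) criterion should finance at target (FAT) in every period but the last, provided that it borrows and saves freely at a single rate. We show that this policy can remain exactly optimal when the two rates differ, and we determine how far apart they may be. Consider the exponential criterion, finitely supported uncertainty, savings that earn the discount rate, and possibly nonconvex operations. FAT is optimal whenever the spread is at most $r/(T-1)$, where $T$ is the horizon and $r\in[0,1]$ is an explicit measure of the cash shocks that operations cannot remove. For no $T$ can this bound be improved by a constant factor. For criteria based on a smooth utility with negative second derivative, FAT is optimal at all small spreads if cash flows are bounded, the last period carries unavoidable risk, and the frictionless value is positive and finite. For the exponential criterion with i.i.d. light-tailed cash flows and no operational decisions, we find the critical compounded spread as $T\to\infty$. It equals $\sqrt3$ in the Gaussian case. If these cash flows are bounded, any fixed spread or credit limit makes the least CSR asymptotic to an explicit multiple of $\log T$. Finally, for convex problems on a finite sample space with a feasibility margin, we characterize the optimality of FAT under every CSR criterion.

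**Keywords:** dynamic programming, targets, riskiness index, interest rate spread

# 1 Introduction

Firms meet wages, dividends and other planned expenditures out of cash flows that are uncertain. Borrowing and saving let them separate the timing of these payments from the timing of revenues. This separation has a price, since a firm ordinarily pays more on its debt than it earns on its deposits. A manager who is judged against targets must therefore decide whether to hold expenditure at its planned level or to let it absorb part of each shock.

The joint treatment of risky income and financing is best understood when there is one interest rate. Smith (1998) evaluates income streams through the consumption they can support, and Chen et al. (2007) apply this approach to inventory management. Fukuda et al. (2007) show that an allocation of risk over time maximizes additive utility exactly when discounted marginal utility is a martingale. Jiao et al. (2013) study the cheapest way to satisfy expected loss constraints at several dates in a complete market.

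The work closest to ours is Chen, Long and Sim (2015), hereafter CLS. Building on Aumann and Serrano (2008) and Brown and Sim (2009), they introduce the *Consumption Shortfall Risk* (CSR) criterion. Their Theorem 2 states that, under unrestricted financing at a common rate, it is optimal to *finance at target* (FAT), that is, to consume exactly the target before the final period. They attribute this conclusion to the financing assumption, and offer it as an approximation when rates differ. For convex problems with general financing, they relate optimal policies to additive expected utility, but do not determine when consumption stays at target. We know of no later result that does.

In this paper, we remove the assumption of a common rate. Our main result, Theorem 1, concerns the exponential criterion with finitely supported uncertainty and needs no convexity. It shows that FAT is exactly optimal as long as the compounded spread is covered by the cash risk still to be resolved. With a constant spread and a fixed amount of such risk per period, the permitted spread is of order $1/T$, and the bound is sharp for every horizon. Theorem 2 gives exact optimality at small spreads for other smooth utilities, assuming bounded cash flows and risk in the last period. At zero spread, CLS need no assumption on the criterion or on the noise. We show by examples that some assumption on each is unavoidable at a positive spread.

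We then ask where FAT stops being optimal and what replaces it. For the exponential criterion and i.i.d. cash flows without operational decisions, Theorem 3 finds the asymptotically critical spread. Theorem 4 shows that, for bounded cash flows and a fixed spread, the CSR of FAT grows at least exponentially with the horizon, whereas the least CSR grows logarithmically. Theorem 5 gives a necessary and sufficient condition that covers every CSR criterion in finite convex problems with a feasibility margin.

Section 2 presents the model and the criterion. Section 3 contains the results. Section 4 examines the assumptions, and Section 5 concludes.

**Notations:** We write $w^+=\max\{w,0\}$, $w^-=\max\{-w,0\}$, $\mathcal T=\{1,\dots,T\}$ and $\mathcal T^-=\{1,\dots,T-1\}$, where $T\ge2$. For a random variable $Y\ge0$, let $\operatorname{Ent}(Y)=\mathbb E[Y\log Y]-\mathbb E[Y]\log\mathbb E[Y]$. A function has *slopes in* $[l,r]$ if all its difference quotients lie in that interval. Cash flows and consumptions are bounded, except in Theorem 3, where they need only have exponential moments of all orders.

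# 2 Influence of financing frictions on consumption

We use the model of CLS, expressed in present values at the discount rate $\beta$. The uncertainties $z_1,\dots,z_T$ are independent, and $\mathcal F_t$ is generated by the first $t$ of them. In period $t$, the firm observes its operational state $x_t$ and chooses a control $a_t\in\mathcal A_t(x_t)$, possibly using the entire past. Then $z_t$ is revealed and the state becomes $x_{t+1}=f_t(x_t,a_t,z_t)$.

The *surplus* $d_t=d_t(x_t,a_t,z_t)$ is the present value of the operational cash flow less the target. The firm next chooses its *consumption excess* $v_t$, an $\mathcal F_t$-measurable variable giving the present value of consumption less the target. The present value of wealth at the end of period $t$ satisfies

$$W_t=M_t(W_{t-1})+d_t-v_t,\qquad W_0=w_1,\quad W_T=0. \tag{1}$$

With saving and borrowing rates $\beta^S_t$ and $\beta^B_t$,
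$$M_t(w)=\frac{(1+\beta_t^S)w^+-(1+\beta^B_t)w^-}{1+\beta}.$$
We also allow tiered schedules, which need not be concave.

**Assumption 1** *$M_t(0)=0$, and $M_t$ has slopes in $[S_t,B_t]$, where $0<S_t\le1\le B_t$.*

Assumption 1 is in force throughout. We put $\underline D_t=\prod_{k>t}S_k$ and $\overline D_t=\prod_{k>t}B_k$. Common rate financing is the case $M_t(w)=w$. We speak of a *constant spread* $R-1\ge0$ if $M_t(w)=w^+-Rw^-$ for all $t$, so that savings earn the discount rate and $R=(1+\beta^B)/(1+\beta)$. Financing is unrestricted unless a credit limit is stated. A FAT policy that is optimal without restrictions remains optimal under any restrictions that admit it.

**Definition 1** *A FAT policy has $v_t=0$ for all $t\in\mathcal T^-$. Its final excess is $X=X_T$, where $X_0=w_1$ and $X_t=M_t(X_{t-1})+d_t$.*

**Lemma 1** *Consider any policy, and let $X$ be the final excess of the FAT policy with the same operational controls. There are random variables $D_t\in[\underline D_t,\overline D_t]$ such that*

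$$X=v_T+\sum_{t\in\mathcal T^-}D_tv_t. \tag{2}$$

**Proof:** We have $X_t-W_t=\gamma_t(X_{t-1}-W_{t-1})+v_t$ for some $\gamma_t\in[S_t,B_t]$. Iterate, and take $D_t=\prod_{k>t}\gamma_k$. ■

## The CSR criterion

By the axioms of CLS, a CSR criterion has the form $\psi(\mathbf v)=\sum_t\rho(v_t)$. The index $\rho$ takes values in $[0,\infty]$, is nonincreasing, subadditive and positively homogeneous, and vanishes on nonnegative variables. The criterion is *utility based* if

$$\rho(v)=\inf\{\alpha>0:\mathbb E[u(v/\alpha)]\ge0\}$$

for an increasing concave $u$ with $u(0)=0$. By concavity, $\mathbb E[u(v/\alpha)]\ge0$ for every $\alpha>\rho(v)$. The *exponential criterion* takes $u(x)=1-e^{-x}$, which makes $\rho$ the index of Aumann and Serrano (2008).

Let $\psi^*$ be the infimum of $\psi$ over all policies, and $\psi_F$ its infimum over FAT policies. We say that *FAT is optimal* if $\psi^*=\psi_F$. With a common rate, every $D_t$ in (2) equals one, and subadditivity gives the theorem of CLS. With a spread, the $D_t$ are random and this argument fails.

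For the exponential criterion, we use the certainty equivalent and the entropy of an exponential tilt:

$$C_A(\xi)=-A\log\mathbb E[e^{-\xi/A}],\qquad K(\theta;\xi)=\operatorname{Ent}\!\left(\frac{e^{-\theta\xi}}{\mathbb E[e^{-\theta\xi}]}\right).$$

The next lemma collects standard facts about them.

**Lemma 2** *Let $\rho$ be the exponential index.*

1. *If $Y\ge0$, and $\rho(v)$ and $\operatorname{Ent}(Y)$ are finite, then $-\mathbb E[Yv]\le\rho(v)\operatorname{Ent}(Y)$.*
2. *If $G$ has slopes in $[l,r]$ with $l>0$, then $K(l\theta;\xi)\le K(\theta;G(\xi))\le K(r\theta;\xi)$ for $\theta>0$. In particular, $K$ is nondecreasing in $\theta>0$.*
3. *$\frac{d}{dA}C_A(\xi)=K(1/A;\xi)$, so $C_A(\xi)$ is nondecreasing and concave in $A$. Moreover, $C_{A+A'}(\xi+\xi')\ge C_A(\xi)+C_{A'}(\xi')$.*

**Proof:** Part 1 follows from the Gibbs inequality
$$-\mathbb E[Yv/\alpha]\le\operatorname{Ent}(Y)+\mathbb E[Y]\log\mathbb E[e^{-v/\alpha}]$$
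(see Dupuis and Ellis 1997) by letting $\alpha\downarrow\rho(v)$.

For part 2, let $Z_1,Z_2$ be positive functions of $\xi$ with mean one, such that $Z_1$ and $Z_2/Z_1$ are nonincreasing. Then
$$\operatorname{Ent}(Z_2)-\operatorname{Ent}(Z_1)=\mathbb E[Z_2\log(Z_2/Z_1)]+\mathbb E[(Z_2-Z_1)\log Z_1].$$
The first term is a relative entropy. The second is the covariance of two nonincreasing functions of $\xi$ under the density $Z_1$. Both are nonnegative. Apply this to consecutive pairs among the densities proportional to $e^{-l\theta\xi}$, $e^{-\theta G(\xi)}$ and $e^{-r\theta\xi}$.

Part 3 follows from differentiation and Hölder's inequality. ■

# 3 Optimizing CSR criterion under financing frictions

As in CLS, policies are evaluated at the start of the horizon and are then followed.

## Policy under unequal borrowing and saving rates

We begin with the exponential criterion. The best FAT policy is obtained from a risk-sensitive recursion of the kind introduced by Howard and Matheson (1972). Set $V^A_T(x,w)=w$ and

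$$V^A_{t-1}(x,w)=\max_{a\in\mathcal A_t(x)}C_A\Big(V^A_t\big(f_t(x,a,z_t),\,M_t(w)+d_t(x,a,z_t)\big)\Big). \tag{3}$$

Then $V_0^A(x_1,w_1)$ is the largest value of $C_A(X)$ over FAT policies. Hence $\psi_F=\inf\{A>0:V^A_0(x_1,w_1)\ge0\}$, which can be found by bisection.

**Assumption 2** *Each $z_t$ takes finitely many values, the functions $d_t$ are bounded, and the maxima in (3) are attained.*

Write $z_t=(y_t,\zeta_t)$, where $\zeta_t$ does not enter $f_t$. Thus $\zeta_t$ affects cash but not the next operational state. Examples are a shock to costs or the demand for a perishable product. It may be constant, so the decomposition is no restriction.

Let $\bar\alpha\in(0,\infty)$ be any upper bound on $\psi_F$, and define

$$\kappa_t=\inf_{x,a,y}K\big(\underline D_t/\bar\alpha;\ d_t(x,a,y,\zeta_t)\big),$$

where $\zeta_t$ has its conditional law given $y_t=y$. This number measures the cash risk of period $t$ that no control can remove. Let $e^{-h_t}$ be the smallest positive probability of a history $(z_1,\dots,z_t)$.

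**Theorem 1** *Consider the exponential criterion under Assumptions 1 and 2, with $\psi_F\le\bar\alpha<\infty$. FAT is optimal if*

$$(\overline D_t-\underline D_t)\,h_t\le\sum_{k>t}\kappa_k\qquad\forall t\in\mathcal T^-. \tag{4}$$

**Proof:** The certainty equivalent is monotone and commutes with adding constants. Backward induction therefore shows that $V^A_t(x,\cdot)$ has slopes in $[\underline D_t,\overline D_t]$. We claim also that

$$V_t^{A'}\ge V_t^A+(A'-A)\sum_{k>t}\kappa_k\qquad\text{for }0<A\le A'\le\bar\alpha. \tag{5}$$

This is clear for $t=T$. Suppose that it holds for $t$. Fix $x,w,a$, and let $G$ be the random variable inside $C_A$ in (3). Given $y_t$, it is a function of $d_t$ with slopes at least $\underline D_t$. By Lemma 2, the derivative of $s\mapsto C_s(G\mid y_t)$ is at least $\kappa_t$ on $(0,\bar\alpha]$. Hence

$$C_{A'}(G)=C_{A'}\big(C_{A'}(G\mid y_t)\big)\ge C_A\big(C_A(G\mid y_t)\big)+(A'-A)\kappa_t=C_A(G)+(A'-A)\kappa_t.$$

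Combining this with the induction hypothesis and maximizing over $a$ proves (5) for $t-1$.

Now suppose that some policy has $\psi(\mathbf v)<\psi_F$. Choose $\alpha_t>\rho(v_t)$ with $\sum_t\alpha_t<\psi_F$, and put $A_t=\sum_{k>t}\alpha_k$. Since $\mathbb E[e^{-v_t/\alpha_t}]\le1$, we have $v_t^-\le\alpha_th_t$. We show by backward induction that

$$C_{A_t}\big(V_t^{A_t}(x_{t+1},W_t)\big)\ge0,\qquad t=T-1,\dots,0. \tag{6}$$

For $t=T-1$, this follows from $C_{\alpha_T}(v_T)\ge0$, the tower property and (3). Assume (6) for some $t\in\mathcal T^-$. By (5), the slope bounds and (4),

$$\begin{aligned}V_t^{A_{t-1}}(x_{t+1},W_t+v_t)&\ge V_t^{A_t}(x_{t+1},W_t)+\alpha_t\sum_{k>t}\kappa_k+\underline D_tv_t-(\overline D_t-\underline D_t)v_t^-\\&\ge V_t^{A_t}(x_{t+1},W_t)+\underline D_tv_t.\end{aligned}$$

As $\underline D_t\le1$, Jensen's inequality gives $C_{\alpha_t}(\underline D_tv_t)\ge0$. Part 3 of Lemma 2 then yields
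$$C_{A_{t-1}}\big(V_t^{A_{t-1}}(x_{t+1},W_t+v_t)\big)\ge0.$$
Since $W_t+v_t=M_t(W_{t-1})+d_t$, the tower property and (3) give (6) for $t-1$.

At $t=0$, we obtain a FAT policy with $\rho(X)\le A_0<\psi_F$, a contradiction. ■

The two sides of (4) have a direct meaning. The left side bounds the extra interest, per unit of index, incurred by postponing the shortfalls of period $t$. The right side bounds from below the gain from pooling them with the risks still to come.

**Corollary 1** *In the setting of Theorem 1, let the spread be constant. Suppose that every possible value of each $z_t$ has probability at least $e^{-h}$, where $h>0$, and let $\kappa=\min_{t\ge2}\kappa_t$. Then FAT is optimal if*

$$R-1\le\frac{\kappa/h}{T-1}. \tag{7}$$

*For every $T\ge2$, this statement becomes false if the right side is multiplied by any constant greater than one.*

**Proof:** The densities defining $\kappa_t$ are at most $e^h$, so $r=\kappa/h\le1$. For $n=T-t$, (7) and Bernoulli's inequality give $R^{-n}\ge1-nr/(T-1+r)$. Therefore
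$$R^n-1\le\frac{nr}{T-1+r-nr}\le\frac{nr}{T-n},$$
where the last step uses $(n-1)(1-r)\ge0$. Since $h_t\le th$, (4) follows.

For sharpness, fix $T$ and $R$ with $(R-1)(T-1)>1$. Let $w_1=0$, and let the surpluses be i.i.d., equal to $-\eta$ or $1$ with equal probabilities. At $\eta=0$, we have $\mathbb E[e^{-X/\alpha}]<1$ for every $\alpha>0$, so $\psi_F\to0$ as $\eta\downarrow0$. Taking $\bar\alpha=\psi_F$ gives $\kappa\to\log2=h$. Yet Theorem 3(a) below shows that FAT is not optimal for any $\eta\in(0,1)$. ■

We next allow other utilities and general distributions. Here risk is needed only in the last period, and it may also affect the operational state.

**Theorem 2** *Consider a utility based criterion with $u\in C^2(\mathbb R)$ and $u'>0>u''$. Suppose that $\alpha=\psi_F\in(0,\infty)$, and that every operational policy satisfies*
$$|X|\le L,\qquad\mathbb E[\operatorname{Var}(d_T\mid\mathcal F_{T-1})]\ge\sigma^2>0.$$
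*Let $k_0$ and $k_1$ be the minimum and maximum of $|u''|$ on $I=[-L/\alpha-1,L/\alpha+1]$. Put $U=u'(-L/\alpha)$ and*

$$\epsilon_0=\frac{k_0}{U}\min\left\{1,\frac{k_0\sigma^2}{2k_1\alpha(\alpha+L)}\right\},\qquad\epsilon=\max\{\overline D_1-1,\,1-\underline D_1\}.$$

*If $\epsilon\le\epsilon_0$, then every policy satisfies*

$$\psi(\mathbf v)\ge\psi_F+(\epsilon_0-\epsilon)\frac{\alpha}{L}\sum_{t\in\mathcal T^-}\mathbb E|v_t|. \tag{8}$$

*Thus FAT is optimal, and if $\epsilon<\epsilon_0$, every optimal policy is a FAT policy.*

**Proof:** See Appendix. ■

The constants in Theorem 2 depend on the rates, but they do not degenerate as the spread vanishes.

**Corollary 2** *Let $u$ and $\sigma$ be as in Theorem 2, and let the surpluses be uniformly bounded. Suppose that the optimal value under a common rate is positive and finite. Whenever all $S_t$ and $B_t$ are sufficiently close to one, FAT is optimal and every optimal policy is a FAT policy.*

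**Proof:** See Appendix. ■

## Critical spread for independent cash flows

To locate the boundary exactly, we specialize the model.

**Assumption 3** *The criterion is exponential, the spread is constant, there are no operational decisions, and $w_1=0$. The surpluses $d_t=z_t$ are i.i.d. copies of a variable $\xi$ that has all exponential moments, with $\mathbb E[\xi]>0$ and $\mathbb P(\xi<0)>0$.*

Let $\Lambda(\theta)=\log\mathbb E[e^{-\theta\xi}]$. This function is strictly convex and has a unique positive zero, $\theta_0=1/\rho(\xi)$.

**Theorem 3** *Suppose that Assumption 3 holds.*

*(a) For every $T\ge2$, FAT is not optimal if $(R-1)(T-1)>1$.*

*(b) There is a unique pair $0<p<q$ such that*

$$\int_p^q\frac{\Lambda(\theta)}{\theta}\,d\theta=0,\qquad\Lambda(q)=p\Lambda'(p), \tag{9}$$

*and $c^*=\log(q/p)$ lies in $(0,1)$. Fix $c>0$ and let $R=e^{c/T}$. For all sufficiently large $T$, FAT is optimal if $c<c^*$ and is not optimal if $c>c^*$.*

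*(c) If $\xi$ is Gaussian, then $e^{c^*}=\sqrt3$, whatever its mean and variance.*

**Proof:** See Appendix. ■

Over a long horizon with Gaussian surpluses, FAT is thus exactly optimal until a dollar of debt compounds to about 73% more than a dollar of savings.

## Policy beyond the critical spread

We now hold the friction fixed as the horizon grows. We allow a credit limit $W_t\ge-\ell$, where $\ell\in[0,\infty]$. Without frictions, $\psi^*=\rho(\xi)$ for every $T$.

**Theorem 4** *Suppose that Assumption 3 holds with $\xi$ bounded. Fix $R$ and $\ell$, with $R>1$ or $\ell<\infty$. Then*

$$\lim_{T\to\infty}\frac{\psi^*}{\log T}=\nu^*,$$

*where $\nu^*$ is the unique positive solution of*

$$\int_0^\infty e^{-y}\,C_{\nu^*y}(\xi)\,dy=0. \tag{10}$$

*For each $\nu>\nu^*$, an explicit policy that never borrows has CSR at most $\nu\log T+O(1)$. In contrast, FAT is inadmissible for large $T$ if $\ell<\infty$. If $R>1$, its CSR is at least a positive constant times $R^T/T$.*

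**Proof:** See Appendix. ■

The constant $\nu^*$ depends on neither $R$ nor $\ell$. To first order, the smallest fixed spread is as costly in the long run as a ban on borrowing. In particular, FAT is not a good approximation over long horizons.

## Optimization for convex dynamic decision problems

For a general CSR criterion, convex duality gives an exact test.

**Assumption 4** *The sample space is finite and each $M_t$ is concave. Every convex combination of attainable surplus streams is dominated by an attainable stream. Some policy retains a finite CSR after a positive constant is subtracted from its final excess.*

The condition on streams holds when the operational policies form a convex set and the surpluses are concave in the policy. It also holds when one operational policy is fixed. We write $\partial M_t$ for the set of supergradients of $M_t$.

**Theorem 5** *Consider any CSR criterion under Assumption 4. A FAT policy with surplus stream $\mathbf d$ and $\rho(X)<\infty$ is optimal if and only if there is a nonnegative adapted process $Y$ such that*

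1. *$Y_{t-1}\in\mathbb E[Y_t\mid\mathcal F_{t-1}]\,\partial M_t(X_{t-1})$ for $t=2,\dots,T$;*
2. *$-\mathbb E[Y_TX]=\rho(X)$;*
3. *$-\mathbb E[Y_tv]\le\rho(v)$ for every $t$ and every $\mathcal F_t$-measurable $v$;*
4. *$\mathbf d$ maximizes $\sum_t\mathbb E[Y_td_t]$ over attainable streams.*

**Proof:** Suppose that $Y$ exists, and consider any policy with stream $\mathbf d'$. Put $\Delta_t=W_t-X_t$, so that $\Delta_0=0$ and $\Delta_T=-X$. Condition 1 gives
$$\mathbb E[Y_t\Delta_t]\le\mathbb E[Y_{t-1}\Delta_{t-1}]+\mathbb E[Y_t(d_t'-d_t-v_t)],$$
where the first term on the right is zero for $t=1$. Summing and using conditions 2–4 yields $\rho(X)\le\psi(\mathbf v)$.

Conversely, let the FAT policy be optimal. For an adapted stream $\mathbf e$, let $\Phi(\mathbf e)$ be the infimum of $\psi(\mathbf v)$ subject to
$$W_t\le M_t(W_{t-1})+d_t'+e_t-v_t,\qquad W_0=w_1,\quad W_T=0,$$
with $\mathbf d'$ attainable. Any slack can be consumed, so $\Phi(\mathbf 0)=\rho(X)$. By Assumption 4, $\Phi$ is convex and finite near zero. It therefore has a subgradient $-Y$ at zero, and $Y\ge0$ since $\Phi$ is nonincreasing. Thus

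$$\sum_t\rho(v_t)+\sum_t\mathbb E\big[Y_t\big(W_t-M_t(W_{t-1})-d_t'+v_t\big)\big]\ge\rho(X)$$

for all attainable $\mathbf d'$ and all adapted $\mathbf v,\mathbf W$ with these boundary values. Equality holds at the FAT policy, which therefore minimizes the left side in each variable separately. Minimization in $W_{t-1}$ gives condition 1. Minimization in $v_t$, together with positive homogeneity, gives conditions 2 and 3. Minimization in $\mathbf d'$ gives condition 4. ■

**Remark:** With a common rate, $Y$ is a martingale, as in Fukuda et al. (2007), and condition 3 at time $T$ implies it at all earlier times. This is why CLS need no further hypothesis. For the exponential criterion, condition 3 reduces to the $T$ scalar inequalities $\operatorname{Ent}(Y_t)\le1$.

# 4 Limitations and discussions

## The need for late uncertainty

Take the exponential criterion with $T=2$, $w_1=0$, $d_1=\xi$ and $d_2=0$, where $\xi$ is as in Assumption 3. For every $R>1$, FAT has value $\rho(\xi^+-R\xi^-)>\rho(\xi)$. Consuming the surplus at once has value $\rho(\xi)$. Hence Theorems 1 and 2 cannot dispense with risk that is resolved late.

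## The need for curvature

Take $u(x)=\min\{x,1\}$, $T=2$, $w_1=0$ and $R\in(1,2]$. Let $d_1$ be uniform on $\{-1,3\}$, and let $d_2$ be independent and uniform on $\{-\frac12,\frac12\}$. FAT has value $R$. Choosing $v_1=-\frac12$ when $d_1=-1$, and $v_1=\frac12$ otherwise, gives $\rho(v_1)=\frac12$ and $\rho(v_2)=R/2$. The total is less than $R$. Thus late risk alone does not extend the theorem of CLS to all CSR criteria, however small the spread.

## Scope of the sharp results

Condition (7) is sharp over its class of models, but can be conservative for a particular model. We have not optimized the constant in Theorem 2. Theorems 3 and 4 exclude operational decisions and require the present values of the surpluses to be i.i.d. The case $c=c^*$ is left open.

# 5 Conclusions

Financing at target does not require a single interest rate. Under the conditions of Theorems 1 and 2, the benefit of pooling current risk with future risk outweighs a positive spread, and the policy remains exactly optimal. In the i.i.d. model, this protection ends at a spread of order $1/T$. With bounded cash flows and a fixed friction, a firm with a long horizon does far better by letting consumption bear a declining share of its risk.

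## References

- Aumann, R., R. Serrano. 2008. An economic index of riskiness. *Journal of Political Economy*, **116**, 810–836.
- Brown, D. B., M. Sim. 2009. Satisficing measures for analysis of risky positions. *Management Science*, **55**, 71–84.
- Chen, L. G., D. Z. Long, M. Sim. 2015. On dynamic decision making to meet consumption targets. *Operations Research*, **63**, 1117–1130.
- Chen, X., M. Sim, D. Simchi-Levi, P. Sun. 2007. Risk aversion in inventory management. *Operations Research*, **55**, 828–842.
- Dupuis, P., R. S. Ellis. 1997. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, New York.
- Fukuda, K., A. Inoue, Y. Nakano. 2007. Optimal intertemporal risk allocation applied to insurance pricing. arXiv:0711.1143.
- Howard, R. A., J. E. Matheson. 1972. Risk-sensitive Markov decision processes. *Management Science*, **18**, 356–369.
- Jiao, Y., O. Klopfenstein, P. Tankov. 2013. Hedging under multiple risk constraints. arXiv:1309.5094.
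- Smith, J. E. 1998. Evaluating income streams: a decision analysis approach. *Management Science*, **44**, 1690–1708.
- Vovk, V. 1990. Aggregating strategies. *Proceedings of the Third Annual Workshop on Computational Learning Theory*, 371–383.
- Wilson, R. 1968. The theory of syndicates. *Econometrica*, **36**, 119–132.

# Appendix

## Proof of Theorem 2

Let $\varphi(y)=\sup_x\{u(x)-xy\}\ge0$. Take expectations in $u(v/s)-Yv/s\le\varphi(Y)$ and let $s\downarrow\rho(v)$. This gives

$$-\mathbb E[Yv]\le\rho(v)\,\mathbb E[\varphi(Y)] \tag{11}$$

whenever both factors on the right are finite. On $u'(I)$, we have $\varphi'=-(u')^{-1}$, so $|\varphi'|\le L/\alpha+1$ and $\varphi''\ge1/k_1$.

Fix a policy with finite CSR, and use (2). Put $Z=u'(X/\alpha)\le U$ and $Z_t=\mathbb E[Z\mid\mathcal F_t]$. Since $X-d_T$ is $\mathcal F_{T-1}$-measurable,
$$\mathbb E[\operatorname{Var}(Z\mid\mathcal F_{T-1})]\ge k_0^2\sigma^2/\alpha^2.$$
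Jensen's inequality and the strong convexity of $\varphi$ give, for $t<T$,

$$\mathbb E[\varphi(Z_t)]\le\mathbb E[\varphi(Z_{T-1})]\le\mathbb E[\varphi(Z)]-\frac{k_0^2\sigma^2}{2k_1\alpha^2}. \tag{12}$$

Define $Y_t=\mathbb E[ZD_t\mid\mathcal F_t]-(\epsilon_0-\epsilon)U\operatorname{sgn}(v_t)$. Then $|Y_t-Z_t|\le\epsilon_0U\le k_0$, so $Y_t\in u'(I)$. By (12) and the choice of $\epsilon_0$,
$$\mathbb E[\varphi(Y_t)]\le\mathbb E[\varphi(Z_t)]+\epsilon_0U(L/\alpha+1)\le\mathbb E[\varphi(Z)].$$
Hence (11) gives
$$\mathbb E[ZD_tv_t]\ge-\rho(v_t)\mathbb E[\varphi(Z)]+(\epsilon_0-\epsilon)U\,\mathbb E|v_t|,$$
and also $\mathbb E[Zv_T]\ge-\rho(v_T)\mathbb E[\varphi(Z)]$.

Since $\rho(X)\ge\alpha$, continuity implies $\mathbb E[u(X/\alpha)]\le0$. Using $u(X/\alpha)=\varphi(Z)+ZX/\alpha$ and (2), we obtain

$$0\ge\alpha\,\mathbb E[u(X/\alpha)]\ge(\alpha-\psi(\mathbf v))\,\mathbb E[\varphi(Z)]+(\epsilon_0-\epsilon)U\sum_{t<T}\mathbb E|v_t|.$$

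Finally, $\mathbb E[\varphi(Z)]>0$ by (12), and $\mathbb E[\varphi(Z)]\le-\mathbb E[ZX]/\alpha\le UL/\alpha$. This proves (8). ■

## Proof of Corollary 2

Let $\alpha_0$ and $X^\circ$ denote the optimal value and the FAT final excess under a common rate. As all $S_t,B_t\to1$, we have $X\to X^\circ$ uniformly over outcomes and operational policies. In particular, one $L$ serves for all nearby rates.

Some policy has $\mathbb E[u(X^\circ/(2\alpha_0))]\ge0$. Strict concavity then gives $\mathbb E[u(X^\circ/(4\alpha_0))]>0$.

Every policy has $\mathbb E[u(X^\circ/\alpha_0)]\le0$ and $\mathbb E[(X^\circ)^2]\ge\sigma^2$. On the relevant bounded interval, $u(2y)\le2u(y)-ky^2$ for some $k>0$. Thus $\mathbb E[u(2X^\circ/\alpha_0)]\le-k\sigma^2/\alpha_0^2$ for every policy.

Both strict signs persist for nearby rates, so $\alpha_0/2\le\psi_F\le4\alpha_0$. Therefore $\epsilon_0$ stays bounded away from zero while $\epsilon\to0$, and Theorem 2 applies. ■

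## Proof of Theorem 3

Write $M=M_t$ and $K(\theta)=K(\theta;\xi)=\theta\Lambda'(\theta)-\Lambda(\theta)$. The function $K$ is positive and strictly increasing for $\theta>0$.

*Step 1: The tilted measure.* The policy $v_t=d_t$ has finite CSR, so FAT is not optimal if $\rho(X)=\infty$. Otherwise, put $\theta=1/\rho(X)$, which is finite because $\mathbb P(X<0)>0$. Then $Z=e^{-\theta X}$ has mean one. Since $X\le\sum_td_t$, we have $\Lambda(\theta)\le0$.

Let $\mathbb Q$ have density $Z$, and define
$$Z_t=\mathbb E[Z\mid\mathcal F_t],\qquad J_t=\operatorname{Ent}(Z_t),\qquad\theta_t=\theta R^{T-t}.$$
We have $Z_t=e^{-\theta G_t(X_t)}$, where $G_t$ is the value function (3) with $A=1/\theta$ and no controls. It has slopes in $[1,R^{T-t}]$. The chain rule for relative entropy and Lemma 2 give

$$K(\theta)\le J_t-J_{t-1}\le K(\theta_t),\qquad J_0=0. \tag{13}$$

In particular, $J_T-J_{T-1}=K(\theta)$. Note also that $J_T=-\theta\,\mathbb E_{\mathbb Q}[X]$.

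*Step 2: An improving deviation.* Let
$$v=-\log Z_{T-1}=\theta M(X_{T-1})-\Lambda(\theta),$$
so that $\rho(v)\le1$. Finance at target before period $T-1$, and set $v_{T-1}=\eta v$ for small $\eta>0$. Then $v_T=M(X_{T-1}-\eta v)+d_T$. Define
$$g(\eta)=\mathbb E\left[\exp\left(-\frac{v_T}{\rho(X)-\eta}\right)\right].$$
We have $g(0)=1$, and dominated convergence gives
$$g'(0+)=\theta\big(\mathbb E_{\mathbb Q}[\gamma v]+J_T\big),$$
where $\gamma\in[1,R]$ is a one-sided slope of $M$ at $X_{T-1}$. If $X_{T-1}<0$, then $\gamma=R$. Otherwise $v\ge0$. In either case $\gamma v\le Rv$, so $g'(0+)\le\theta(J_T-RJ_{T-1})$.

If this is negative, then $\rho(v_T)<\rho(X)-\eta$ for small $\eta$, and the deviation improves on FAT. Hence FAT is not optimal if

$$(R-1)J_{T-1}>K(\theta). \tag{14}$$

Since $J_{T-1}\ge(T-1)K(\theta)$ by (13), part (a) follows.

*Step 3: The constant $c^*$.* The first equation in (9) forces $p<\theta_0<q$. It defines $q$ as a continuous decreasing function of $p\in(0,\theta_0)$, with $q\to\theta_0$ as $p\uparrow\theta_0$. Thus every $c>0$ corresponds to exactly one such pair with $q=pe^c$, and as $c$ increases, $p$ decreases and $q$ increases. For this pair,

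$$\Theta(c):=c\int_0^1K(pe^{cy})\,dy-K(p)=\Lambda(q)-p\Lambda'(p).$$

The first expression is negative for small $c$ and positive for $c\ge1$. The second is strictly increasing while $\Lambda'(p)\ge0$, and is positive afterwards. So $\Theta$ has a unique zero $c^*\in(0,1)$, and $\Theta(c)$ has the sign of $c-c^*$.

For Gaussian $\xi$, $\Lambda(s)$ is a positive multiple of $s(s-\theta_0)$. Equations (9) become $p+q=2\theta_0$ and $q(q-p)=p(3p-q)$. Hence $q^2=3p^2$, which proves (c).

*Step 4: The limit of $\theta$.* Fix $c>0$ and its pair $(p,q)$, and let $R=e^{c/T}$. For $s>0$, write $s_t=sR^{T-t}$ and $H_k(s)=\sum_{t=k}^T\Lambda(s_t)$. We claim that

$$e^{H_1(s)}\le\mathbb E[e^{-sX}]\le e^{H_1(s)}+(R-1)\sum_{k=1}^Te^{H_k(s)}. \tag{15}$$

The lower bound follows from $M(w)\le Rw$, which gives $X\le\sum_tR^{T-t}d_t$. For the upper bound, note that $e^{-s_tM(w)}\le e^{-s_tRw}+R-1$ for every $w$. Therefore $N_t=\mathbb E[e^{-s_tX_t}]$ satisfies $N_t\le e^{\Lambda(s_t)}(N_{t-1}+R-1)$ with $N_0=1$, and we iterate.

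The last term in (15) tends to zero whenever $s=s(T)\to\bar s\in(0,p]$ and $H_1(s)\le0$. Indeed, as $t$ increases, $\Lambda(s_t)$ can change sign only from positive to negative, so every $H_k(s)\le0$. For each $y\in(0,1)$,
$$\frac{H_{T-\lfloor yT\rfloor}(s)}{T}\to\int_0^y\Lambda(\bar se^{cy'})\,dy'<0.$$
Since $T(R-1)\to c$, bounded convergence proves the assertion.

For fixed $s>0$, $H_1(s)/T\to\int_0^1\Lambda(se^{cy})\,dy$, which has the sign of $s-p$. By (15), $\mathbb E[e^{-sX}]$ tends to zero if $s<p$ and to infinity if $s>p$. Hence $\rho(X)$ is finite for large $T$, and $\theta\to p$. Applying (15) at $s=\theta$ now gives $H_1(\theta)\le0$ and $H_1(\theta)\to0$. Finally, put $\Gamma=\sum_tK(\theta_t)$. Then

$$\frac{c\,\Gamma}{T}\to K(p)+\Theta(c). \tag{16}$$

*Step 5: The case $c>c^*$.* Let $Z'=\exp(-\sum_t\theta_td_t)$. Then $Z'\le Z$ and
$$\mathbb E[Z'\log Z']=e^{H_1(\theta)}(\Gamma+H_1(\theta)).$$
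For $z\ge z'>0$, we have $z\log z\ge z'\log z'-1/e$. Thus $J_T\ge(1-o(1))\Gamma-O(1)$. By (16), inequality (14) holds for all large $T$.

*Step 6: The case $c<c^*$.* We first show that, for any random variable $\delta\in[1,1+\epsilon]$,

$$\operatorname{Ent}(Z_t\delta)\le J_t+\epsilon\big(J_t+\sqrt{J_t/2}+\epsilon/8\big), \tag{17}$$

provided that $\delta$ is $\mathcal F_t$-measurable. The left side equals $\mathbb E_{\mathbb Q}[\delta\log Z_t]+\operatorname{Ent}_{\mathbb Q}(\delta)$. The second term is at most $\operatorname{Var}_{\mathbb Q}(\delta)/2\le\epsilon^2/8$. The first is at most $J_t+\epsilon\,\mathbb E_{\mathbb Q}[(\log Z_t)^+]$. By Pinsker's inequality,
$$\mathbb E_{\mathbb Q}[(\log Z_t)^+]=J_t+\mathbb E[Z_t(\log Z_t)^-]\le J_t+\mathbb E[(1-Z_t)^+]\le J_t+\sqrt{J_t/2}.$$
This proves (17).

Take any policy with finite CSR, and use (2). For $t<T$, let $n=T-t$, $\tau=cn/T$ and $\epsilon=e^\tau-1$. Then $\delta_t=\mathbb E_{\mathbb Q}[D_t\mid\mathcal F_t]$ lies in $[1,1+\epsilon]$. By (13), $J_t\le\Gamma-nK(\theta)$. Since $\Theta(c)<0$, (16) shows that for large $T$, uniformly in $t$,

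$$J_t+\sqrt{J_t/2}+\epsilon/8\le\Gamma-nK(\theta)+O(\sqrt T)\le\frac Tc(1-\tau)K(\theta).$$

Now $(e^\tau-1)(1-\tau)\le\tau$. Hence (17) and (13) give $\operatorname{Ent}(Z_t\delta_t)\le J_t+nK(\theta)\le J_T$. By (2) and Lemma 2,

$$\rho(X)J_T=-\mathbb E[ZX]=-\mathbb E[Zv_T]-\sum_{t<T}\mathbb E[Z_t\delta_tv_t]\le J_T\,\psi(\mathbf v).$$

Since $J_T>0$, FAT is optimal. ■

## Proof of Theorem 4

Write $m=\mathbb E[\xi]$ and $C(A)=C_A(\xi)$, with $C(0)=\operatorname{ess\,inf}\xi<0$. The function $C$ is bounded, continuous, concave and strictly increasing, and tends to $m>0$. Hence
$$\Xi(\nu)=\int_0^1C(\nu\log(1/s))\,ds,$$
which is the integral in (10), is continuous and strictly increasing and has a unique positive zero $\nu^*$.

*Upper bound.* The construction combines the linear sharing rule for exponential utilities (Wilson 1968, Smith 1998) with a mixture of likelihood ratios, as in Vovk (1990). The mixture runs over the dates at which wealth might run out.

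Fix $\nu>\nu^*$. Put $\alpha_t=\nu/t$ and $A_{jn}=\sum_{t=j}^n\alpha_t$. For $t\le n\le T$, define

$$Z_t^n=\exp\left(\sum_{j=1}^t\frac{C(A_{jn})-d_j}{A_{jn}}\right),\qquad v_t=-\alpha_t\log\sum_{n=t}^T\frac{Z_t^n}{n(n+1)}.$$

Each $Z^n_t$ is $\mathcal F_t$-measurable with mean one. Thus $\mathbb E[e^{-v_t/\alpha_t}]\le1$, and $\rho(v_t)\le\alpha_t$.

For $t\le n$, we have $v_t\le\alpha_t\log(n(n+1))-\alpha_t\log Z_t^n$. Summing over $t\le n$ and exchanging the order of summation gives

$$\sum_{t=1}^n(d_t-v_t)\ge\sum_{j=1}^nC(A_{jn})-A_{1n}\log(n(n+1)).$$

The right side is deterministic and does not depend on $T$. For $s\in(0,1)$, we have $A_{\lceil sn\rceil,n}\to\nu\log(1/s)$, so the right side divided by $n$ tends to $\Xi(\nu)>0$. It is therefore bounded below by $-w^\circ$ for some constant $w^\circ\ge0$. Starting from wealth at least $w^\circ$, this rule never borrows.

To acquire that wealth, use $v_t=d_t-m/2$ in the first $\lceil2w^\circ/m\rceil$ periods. Each of these periods costs $\rho(\xi-m/2)<\infty$. Then restart the clock and apply the rule to the remaining periods. Add any wealth left at the end to the last consumption. The resulting CSR is at most $\nu\log T+O(1)$.

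*Lower bound.* Take any admissible policy with finite CSR, and put $\alpha_t=\rho(v_t)$. For each $n\le T$, define weights as follows.

- If $R>1$, let $\lambda^n_t=R^{-(t-n)^+}$, $b=1/(R-1)$ and $\ell'=0$.
- If $R=1$, let $\lambda^n_t=\mathbf 1\{t\le n\}$, $b=0$ and $\ell'=\ell$.

In both cases,

$$\sum_t\lambda_t^n(d_t-v_t)\ge-\ell'. \tag{18}$$

In the first case, this follows by summing (1), because $\lambda^n_tM(w)\le\lambda^n_{t-1}w$ for every $w$. In the second case, it is the credit limit at time $n$.

Let $B_{jn}=\sum_{t\ge j}\lambda_t^n\alpha_t$. Consider the product measure under which $d_j$ is exponentially tilted for $j\le n$, with mean $m_j$ and relative entropy $k_j$, while later surpluses keep their law. By Lemma 2, the expectation of $-v_t$ under this measure is at most $\alpha_t\sum_{j\le\min\{t,n\}}k_j$. Taking expectations in (18) gives
$$\sum_{j\le n}(m_j+B_{jn}k_j)\ge-b',\qquad\text{where }b'=bm+\ell'.$$
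The tilt with parameter $1/B_{jn}$ makes the $j$th term equal to $C(B_{jn})$. If $B_{jn}=0$, we pass to the limit. Hence

$$\int_0^1C(B_{\lceil sn\rceil,n})\,ds=\frac1n\sum_{j=1}^nC(B_{jn})\ge-\frac{b'}n. \tag{19}$$

Let $N=\lceil\log T\rceil$ and $H=\sum_{n=N}^T1/n$, so that $H/\log T\to1$. For $s\in(0,1)$, the coefficient of $\alpha_t$ in $\sum_{n=N}^TB_{\lceil sn\rceil,n}/n$ is at most

$$\sum_{\max\{t,N\}\le n\le t/s}\frac1n+\sum_{N\le n<t}\frac{\lambda_t^n}{n}\le\log\frac1s+\frac{1+b}N.$$

Average (19) over $n=N,\dots,T$ with weights $1/(nH)$. Since $C$ is concave and increasing,

$$\int_0^1C\left(\frac{\psi(\mathbf v)}H\Big(\log\frac1s+\frac{1+b}N\Big)\right)ds\ge-\frac{2b'}H.$$

If policies with $\psi(\mathbf v)\le\nu\log T$ exist for arbitrarily large $T$, bounded convergence gives $\Xi(\nu)\ge0$, so $\nu\ge\nu^*$. Together with the upper bound, this proves the limit.

*The FAT policy.* Since $\mathbb P(\xi<0)>0$, a sufficiently long run of losses violates any finite credit limit. Now let $R>1$ and $\theta=1/\rho(X)>0$. The lower bound in (15), which holds for every $R$, gives $H_1(\theta)\le0$. Thus
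$$\Lambda(\theta R^{T-1})\le(T-1)\,|\min\Lambda|.$$
As $\Lambda$ grows at least linearly at infinity, $\theta R^{T-1}=O(T)$. Therefore $\rho(X)$ is at least a positive constant times $R^T/T$. ■
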